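# A Margin Bound for Linear Classifiers That Is Sharp Beyond the Leading Term

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the generalisation error of every linear classifier that separates $m$ iid training examples with normalised margin $\Gamma$. Put $t=\Gamma^2m$. The worst-case error is known to be of order $(\ln t)/t$. We show that, in any dimension and apart from a confidence term, the error is at most $\ln(5t)/t$ for all $t\ge1$, and at most
$$\frac{\ln t-\ln\ln t+1+o(1)}{t}$$
as $t\to\infty$. We also prove lower bounds for unrestricted dimension, in the regime $t\to\infty$, $\Gamma\ln t\to0$. The first two terms are exact at every fixed confidence level. The third is exact over a range of high confidence levels, so it cannot be lowered in a bound of this form. Together with a dimension-dependent companion, the result improves the PAC-Bayesian margin bound of Herbrich and Graepel whenever that bound is non-trivial. The proof replaces the usual averaging over neighbouring classifiers by an optimal quantisation of the weight vector, carried out at a continuum of resolutions.

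## 1 Introduction

Margin bounds explain how linear classifiers can generalise in feature spaces of very high dimension. Early bounds were derived from the fat-shattering dimension [15]. Herbrich and Graepel [8] gave a PAC-Bayesian argument based on the volume of a spherical cap of consistent classifiers. It singles out the normalised margin $\Gamma$ as the relevant quantity, but the resulting bound grows with the dimension.

Langford and Shawe-Taylor [10] and McAllester [13] removed the dimension by using Gaussian posteriors. Jin and Wang [9] sharpened this approach in finite dimension, and Biggs and Guedj [2] studied its derandomisation. Grønlund, Kamma and Larsen [6] proved a lower bound of order $(\ln t)/t$, where $t=\Gamma^2m$. Larsen and Schalburg [11] matched it up to an unspecified constant factor. For the maximum margin classifier itself the logarithm can be removed [7]. Our subject, as in [8, 11], is a guarantee for all classifiers with a given margin, however they were found.

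In this paper we locate the worst-case error to within an additive $(1+o(1))/t$ at fixed confidence, and to within $o(1/t)$ over a range of high confidence levels. Both statements concern unrestricted dimension and the regime $t\to\infty$, $\Gamma\ln t\to0$. The second-order term turns out to be negative. To our knowledge, no earlier upper bound contains it.

The main idea is to split the distribution of a hypothetical bad classifier into sub-Gaussian pieces. The information needed to name a piece is paid for by the variance that the splitting removes. One resolution gives the leading term. Comparing all finer resolutions gives the next two.

Section 2 states the earlier bounds. Section 3 develops the decomposition and the inequalities that follow from it. Section 4 contains the main theorem, and Section 5 the lower bounds.

We write $s_+=\max(s,0)$. The symbols $H$, $I$ and $\mathrm{KL}$ denote entropy, mutual information and relative entropy, in nats. Their standard properties can be found in [4]. For a random vector $V$ we put $\operatorname{Var}V=\mathbf E\|V-\mathbf EV\|^2$.

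## 2 Known Margin Bounds

Let $z=((x_1,y_1),\dots,(x_m,y_m))$ be drawn iid from a distribution on $\mathcal X\times\{-1,+1\}$. Let $\phi:\mathcal X\to\mathcal K=\ell_2^n$ be a feature map, with $n\le\infty$. We represent an example by
$$a=y\,\phi(x)/\|\phi(x)\|,$$
with $a=0$ if $\phi(x)=0$, and write $P$ for the law of $a$. The risk of $v\in\mathcal K$ and the normalised margin of a unit vector $w$ are
$$R[v]=P\{a:\langle v,a\rangle\le0\},\qquad \Gamma_z(w)=\min_{i\le m}\langle w,a_i\rangle .$$
Ties count as errors, which only strengthens the upper bounds. The lower bounds do not use ties. Throughout, $w$ is a unit vector and $\delta\in(0,1)$.

**Theorem 1 (Earlier margin bounds).** *Each of the following holds with probability at least $1-\delta$ for all $w$ with $\Gamma=\Gamma_z(w)>0$.*

*(a) (Herbrich and Graepel [8].) With $d=\min(m,n)$,*
$$R[w]\le\frac2m\left(d\ln\frac1{1-\sqrt{1-\Gamma^2}}+2\ln m+\ln\frac1\delta+2\right).\tag{1}$$

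*(b) (Larsen and Schalburg [11], case of no margin errors.) If $t=\Gamma^2m>1$, then for an absolute constant $c$,*
$$R[w]\le c\left(\frac{\ln(et)}t+\frac{\ln(e/\delta)}m\right).\tag{2}$$

Our proofs use neither statement.

## 3 Rate–Distortion Analysis

Following Marton's approach to concentration [12], we shall condition on the event that a bound fails. The sample is then no longer iid, and the offending classifier is a random vector. The next definition covers this situation.

**Definition 1 (Experiment).** An *experiment of size $m$* is a tuple $(V,A_1,\dots,A_m)$ of random vectors in $\mathcal K$ such that $V$ takes finitely many values and, almost surely, $\|A_i\|\le1$ and $\langle V,A_i\rangle\ge1$ for all $i$. Its *divergence* is
$$\Delta=\mathrm{KL}\big(\mathrm{law}(A_1,\dots,A_m)\,\|\,P^m\big).$$

We may assume $\Delta<\infty$, since otherwise the inequalities below are trivial.

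Suppose that $J$ is generated from $V$ with independent randomness. Conditioning on $J$ gives another experiment. By the chain rule and data processing, its divergence $\Delta_J$ satisfies
$$\mathbf E\Delta_J=\Delta+I(J;A_1,\dots,A_m)\le\Delta+I(J;V).\tag{3}$$
We choose $J$ to balance this cost against the remaining variance. For $\beta>0$ define
$$\Phi(\beta)=\inf_J\big\{I(J;V)+\beta\,\mathbf E\operatorname{Var}(V\mid J)\big\}.\tag{4}$$

**Definition 2 (Concentration).** $V$ is *$\beta$-concentrated* if $\mathbf E e^{\langle\theta,V-\mathbf EV\rangle}\le e^{\|\theta\|^2/(4\beta)}$ for all $\theta\in\mathcal K$.

The next lemma is a form of the classical optimality condition of rate–distortion theory [3]. Related decompositions of measures appear in [1, 5]. Mutual information and rate–distortion functions have been used to bound generalisation errors in [16, 14].

**Lemma 1 (Decomposition).** *The infimum in (4) is attained by a finite-valued $J$, and conditionally on each value of this $J$ the vector $V$ is $\beta$-concentrated. Moreover $\Phi(\beta)\le\beta\operatorname{Var}V$. If $n<\infty$, then for all $\rho\in(0,1]$,*
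$$\Phi(\beta)\le\frac n2\ln\frac1\rho+\rho\beta\operatorname{Var}V.\tag{5}$$

*Proof.* Let $\mu$ be the law of $V$ and $\mu_J$ its conditional law. On the simplex of probability vectors on the support of $\mu$, put $G(\nu)=\beta\operatorname{Var}_\nu V-H(\nu)$. The objective in (4) equals $H(\mu)+\mathbf EG(\mu_J)$, and $\mathbf E\mu_J=\mu$. Conversely, every representation of $\mu$ as a finite mixture arises from some $J$. The convex hull of the graph of the continuous function $G$ is compact, so a finite mixture attains the infimum.

Let $\mu'$ be a component of positive weight in this mixture, and let $\nu$ have the same support as $\mu'$. For small $\eta>0$, the vector $\nu_\eta=(\mu'-\eta\nu)/(1-\eta)$ is a probability vector. Splitting $\mu'$ cannot lower the objective, so
$$G(\mu')\le\eta G(\nu)+(1-\eta)G(\nu_\eta).$$
Differentiate at $\eta=0$, within the face of the simplex that has $\mu'$ in its relative interior. With $\xi=\mathbf E_\nu V-\mathbf E_{\mu'}V$ this gives
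$$0\le G(\nu)-G(\mu')-\nabla G(\mu')\cdot(\nu-\mu')=\mathrm{KL}(\nu\|\mu')-\beta\|\xi\|^2 .$$
Now take $\nu(v)\propto e^{\langle\theta,v\rangle}\mu'(v)$. Then
$$\ln\mathbf E_{\mu'}e^{\langle\theta,V-\mathbf E_{\mu'}V\rangle}=\langle\theta,\xi\rangle-\mathrm{KL}(\nu\|\mu')\le\langle\theta,\xi\rangle-\beta\|\xi\|^2\le\frac{\|\theta\|^2}{4\beta}.$$

A constant $J$ gives $\Phi(\beta)\le\beta\operatorname{Var}V$. For (5), we may assume $\rho<1$ and $\operatorname{Var}V>0$. Let $J$ be $V$ plus independent Gaussian noise of variance $\rho\operatorname{Var}V/((1-\rho)n)$ in each coordinate. The capacity formula for the Gaussian channel gives $I(J;V)\le\frac n2\ln\frac1\rho$. The estimator $\mathbf EV+(1-\rho)(J-\mathbf EV)$ has mean squared error $\rho\operatorname{Var}V$, and this bounds $\mathbf E\operatorname{Var}(V\mid J)$. ∎

For an experiment, let $s(a)=1-\langle\mathbf EV,a\rangle$ be the amount by which the mean classifier falls short of the margin at $a$. Define
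$$p_\beta(s)=e^{-\beta(1-s)_+^2},\qquad g_\beta(s)=1-e^{-\beta s_+^2}.$$
If $V$ is $\beta$-concentrated, Chernoff's bound gives $\mathbf P(\langle V,a\rangle\le0)\le p_\beta(s(a))$ for each fixed $a$ in the unit ball. Hence
$$\mathbf ER[V]\le\int p_\beta(s(a))\,dP(a).\tag{6}$$
So a large risk forces a shortfall. The next lemma shows that a shortfall has a price: a training example either avoids it, which costs divergence, or moves the conditional mean, which uses up variance.

**Lemma 2 (One example).** *For every experiment of size $m\ge1$ and every $\alpha>0$,*
$$\int g_\alpha(s(a))\,dP(a)\le\mathrm{KL}(\mathrm{law}(A_1)\|P)+\alpha\big(\operatorname{Var}V-\mathbf E\operatorname{Var}(V\mid A_1)\big).$$

*Proof.* Let $U=\mathbf E[V\mid A_1]$. Since $\langle U,A_1\rangle\ge1$, we have $s(A_1)\le\langle U-\mathbf EV,A_1\rangle\le\|U-\mathbf EV\|$. Therefore
$$\mathbf E\,s(A_1)_+^2\le\operatorname{Var}U=\operatorname{Var}V-\mathbf E\operatorname{Var}(V\mid A_1).$$
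The Donsker–Varadhan inequality gives
$$-\ln\int e^{-\alpha s(a)_+^2}dP(a)\le\mathrm{KL}(\mathrm{law}(A_1)\|P)+\alpha\,\mathbf E\,s(A_1)_+^2 .$$
Finally, $1-x\le-\ln x$. ∎

To connect (6) with Lemma 2 we compare $p$ with $g$.

**Lemma 3 (Scalar inequalities).** *For all real $s$:*

*(a) if $\beta>0$, then $p_\beta(s)\le g_\beta(s)+\frac{27}{16}e^{-\beta}$;*

*(b) if $\kappa\ge3$ and $\beta\ge2\kappa$, then $(1-2e^{-\kappa})\,p_\beta(s)\le g_\kappa(s)+(1+6/\beta)e^{-\beta}$.*

*Proof.* By monotonicity it suffices to treat $s\in[0,1]$.

(a) Put $x=\sqrt\beta\,s$, $y=\sqrt\beta\,(1-s)$ and $q=e^{xy}$. Cauchy–Schwarz, applied to the power series, gives $(e^{x^2}-1)(e^{y^2}-1)\ge(q-1)^2$. Hence
$$p_\beta-g_\beta=e^{-\beta}q^2\big(1-(e^{x^2}-1)(e^{y^2}-1)\big)\le e^{-\beta}q^3(2-q)\le\tfrac{27}{16}e^{-\beta}.$$

(b) Put $\zeta=2s-s^2$ and $b=\frac{27}{16}e^{-\kappa}<0.09$.

Suppose first that $\kappa\zeta\ge\ln2$. Then $p_\kappa\ge2e^{-\kappa}\ge b/(1-b)$, so
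$$p_\kappa-b-(1-b)p_\kappa^2=(1-p_\kappa)\big((1-b)p_\kappa-b\big)\ge0 .$$
Using (a) and $\beta\ge2\kappa$, we get $g_\kappa\ge p_\kappa-b\ge(1-b)p_\kappa^2\ge(1-2e^{-\kappa})p_\beta$.

Otherwise $\zeta<1/4$. Then $p_\beta=e^{-\beta+\beta\zeta}\le e^{-3\beta/4}$. Since $s\ge\zeta/2$, we also have $g_\kappa\ge1-e^{-3\zeta^2/4}\ge\zeta^2/2$. Thus
$$p_\beta-e^{-\beta}\le\beta\zeta p_\beta\le\tfrac12\zeta^2+\tfrac12\beta^2e^{-3\beta/2}\le g_\kappa+\tfrac6\beta e^{-\beta},$$
where the last step uses $\beta^3e^{-\beta/2}\le216e^{-3}<12$. ∎

We can now prove the two central inequalities. The second has an extra factor of about $1/\beta$ in its last term, and this factor produces the term $-\ln\ln t$.

**Lemma 4 (Risk of an experiment).** *Every experiment of size $m$ satisfies, for all $\beta>0$,*
$$m\,\mathbf ER[V]\le\Delta+\Phi(\beta)+\tfrac{27}{16}\,me^{-\beta}.\tag{7}$$
*If $\kappa\ge3$ and $\beta>2\kappa$, it also satisfies*
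$$(1-2e^{-\kappa})\,m\,\mathbf ER[V]\le\Delta+\Phi(\beta)+\frac{(1+6/\beta)\,me^{-\beta}}{\beta-2\kappa+1}.\tag{8}$$

*Proof of (7).* We use induction on $m$, the case $m=0$ being trivial. Put $b=\frac{27}{16}e^{-\beta}$ and $\Delta_1=\mathrm{KL}(\mathrm{law}(A_1)\|P)$.

Suppose first that $V$ is $\beta$-concentrated. By (6), Lemma 3(a) and Lemma 2,
$$\mathbf ER[V]\le\Delta_1+\beta\big(\operatorname{Var}V-\mathbf E\operatorname{Var}(V\mid A_1)\big)+b .$$
Conditionally on $A_1$, the tuple $(V,A_2,\dots,A_m)$ is an experiment of size $m-1$, with mean divergence $\Delta-\Delta_1$. The induction hypothesis and the bound $\Phi\le\beta\operatorname{Var}$ give
$$(m-1)\,\mathbf ER[V]\le\Delta-\Delta_1+\beta\,\mathbf E\operatorname{Var}(V\mid A_1)+(m-1)b .$$
Adding the two inequalities yields $m\,\mathbf ER[V]\le\Delta+\beta\operatorname{Var}V+mb$.

For general $V$, apply this conditionally on the optimal $J$ of Lemma 1. Averaging and using (3) gives (7).

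*Proof of (8).* Put $c=1+6/\beta$ and $\lambda=\beta-2\kappa>0$.

*Step 1: concentrated experiments.* Suppose that $V$ is $u$-concentrated for some $u\ge\beta$. Let
$$S_i(a)=1-\big\langle\mathbf E[V\mid A_1,\dots,A_{i-1}],a\big\rangle .$$
Apply Lemma 2 with $\alpha=2\kappa$ conditionally on $A_1,\dots,A_{i-1}$, take expectations, and sum over $i$. The divergences add up to $\Delta$ and the variances telescope, so
$$\sum_{i=1}^m\int\mathbf E\,g_{2\kappa}(S_i(a))\,dP(a)\le\Delta+2\kappa\operatorname{Var}V.\tag{9}$$

Fix $a$. For $\theta\ge0$ and all real $y$ we have $-2\kappa y_+^2\le\theta^2/(8\kappa)-\theta y$. By Jensen's inequality, concentration and $u\ge2\kappa$,
$$\mathbf Ee^{-2\kappa S_i(a)_+^2}\le e^{\theta^2/(8\kappa)}\,\mathbf Ee^{-\theta(1-\langle V,a\rangle)}\le e^{\theta^2/(4\kappa)-\theta s(a)} .$$
The choice $\theta=2\kappa s(a)_+$ shows that $\mathbf Eg_{2\kappa}(S_i(a))\ge g_\kappa(s(a))$.

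Combine this with (9), and with (6) and Lemma 3(b) at parameter $u$. The result is
$$(1-2e^{-\kappa})\,m\,\mathbf ER[V]\le\Delta+2\kappa\operatorname{Var}V+cme^{-u}.\tag{10}$$
Note that the variance is charged at the rate $2\kappa$, however large $u$ is.

*Step 2: averaging over resolutions.* Now let the experiment be arbitrary, and put
$$T=(1-2e^{-\kappa})\,m\,\mathbf ER[V]-\Delta .$$
For $u\ge\beta$, let $J_u$ be the minimiser for $\Phi(u)$ given by Lemma 1, and let $D(u)=\mathbf E\operatorname{Var}(V\mid J_u)$. Apply (10) conditionally on $J_u$ and use (3):
$$T\le I(J_u;V)+2\kappa D(u)+cme^{-u}\le\Phi(u)-\lambda D(u)+cme^{-u}.\tag{11}$$

The function $\Phi$ is an infimum of affine functions. It is therefore concave and locally Lipschitz, and $\Phi'(u)=D(u)$ wherever it is differentiable. Taking $J=V$ shows that $0\le\Phi\le H(V)$.

Integrate (11) against the probability density $\lambda^{-1}e^{-(u-\beta)/\lambda}$ on $[\beta,\infty)$. The term $\Phi-\lambda\Phi'$ contributes
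$$\Big[-\Phi(u)e^{-(u-\beta)/\lambda}\Big]_\beta^\infty=\Phi(\beta),$$
and the last term contributes $cme^{-\beta}/(\lambda+1)$. This is (8). ∎

We now return to iid samples.

**Theorem 2 (Margin bound at a fixed resolution).** *Fix a data distribution and the parameters below. Each of the following holds with probability at least $1-\delta$ for all $w$ with $\Gamma=\Gamma_z(w)>0$.*

*(a) For $\beta>0$ and $\rho\in(0,1]$,*
$$mR[w]\le\frac{\rho\beta}{\Gamma^2}+\frac n2\ln\frac1\rho+\frac{27}{16}me^{-\beta}+\ln\frac1\delta .$$
*If $n=\infty$, take $\rho=1$ and omit the second term.*

*(b) For $\kappa\ge3$ and $\beta>2\kappa$,*
$$(1-2e^{-\kappa})\,mR[w]\le\frac\beta{\Gamma^2}+\frac{(1+6/\beta)\,me^{-\beta}}{\beta-2\kappa+1}+\ln\frac1\delta .$$

*Proof.* In each case, Lemmas 1 and 4 show that all experiments satisfy an inequality
$$c_1m\,\mathbf ER[V]\le\Delta+c_2\mathbf E\|V\|^2+c_3,\tag{12}$$
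and the claim is that $c_1mR[w]\le c_2\Gamma^{-2}+c_3+\ln(1/\delta)$.

Call $v\in\mathcal K$ *bad* for the sample if
$$\min_i\langle v,a_i\rangle>1\quad\text{and}\quad c_1mR[v]>c_2\|v\|^2+c_3+\ln(1/\delta).$$
If $w$ violates the claim, then $(1+\eta)w/\Gamma$ is bad for small $\eta>0$.

By separability, choose $v_1,v_2,\dots$ such that the pairs $(v_l,R[v_l])$ are dense in the graph of $R$. Both inequalities above are strict, so if some vector is bad, then some $v_l$ is bad.

Let $E_M$ be the event that one of $v_1,\dots,v_M$ is bad. If $\mathbf P(E_M)>0$, condition the sample on $E_M$ and let $V$ be the first bad vector. This is an experiment with $\Delta=\ln(1/\mathbf P(E_M))$. By (12) and badness, $\Delta>\ln(1/\delta)$, so $\mathbf P(E_M)<\delta$. Let $M\to\infty$. ∎

## 4 A Sharp Margin Bound

It remains to adapt the resolution $\beta$ to the observed margin.

**Theorem 3 (Sharp margin bound).** *There is an absolute constant $C$ such that, for every data distribution, with probability at least $1-\delta$ the following holds for all $w$ with $\Gamma=\Gamma_z(w)>0$. Put*
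$$t=\Gamma^2m,\qquad\Lambda=\ln\frac{17}{\Gamma^4\delta}.$$

*If $t\ge1$, then*
$$R[w]\le\frac{\ln(5t)}t+\frac\Lambda m.\tag{13}$$

*If $\ln t\ge13$, then*
$$R[w]\le\frac1t\left(\ln t-\ln\ln t+1+C\,\frac{\ln\ln t}{\ln t}\right)+\left(1+\frac3{\ln^2t}\right)\frac\Lambda m.\tag{14}$$

*If $n<\infty$, then*
$$R[w]\le\frac1m\left(n\ln\frac1\Gamma+2\ln m+1+\Lambda\right).\tag{15}$$

*Proof.* For each integer $j\ge1$ we apply Theorem 2 with the three parameter choices below, whenever they are admissible. Each application has confidence parameter $\delta_j=\delta/(3j(j+1))$, so the total failure probability is at most $\delta$.

Given $w$, put $k=\Gamma^{-2}\ge1$ and $j=\lfloor k\rfloor$. Then
$$\ln\frac1{\delta_j}\le\ln\frac{6k^2}\delta\le\Lambda-1,\qquad k\ln\frac kj+j\le k+\frac{(k-j)^2}j\le k+1.\tag{16}$$

For (13), use part (a) with $\rho=1$ and $\beta=\ln(27m/(16j))$. This is positive because $j\le k\le m$. By (16),
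$$mR[w]\le k\ln\frac{27t}{16}+k\ln\frac kj+j+\Lambda-1\le k\ln\frac{27et}{16}+\Lambda ,$$
and $27e/16<5$.

For (14), put $L=\ln t$ and $L_j=\ln(m/j)\ge L$. Use part (b) with $\beta=L_j-\ln L_j$ and $\kappa=2\ln L_j$, which is admissible when $L_j\ge13$. We have $k\beta\le k(L-\ln L)+k\ln(k/j)$. For an absolute constant $C'$,
$$\frac{(1+6/\beta)\,me^{-\beta}}{\beta-2\kappa+1}=j\,\frac{(1+6/\beta)L_j}{L_j-5\ln L_j+1}\le j\left(1+C'\frac{\ln L}L\right).$$
With (16) this gives
$$\left(1-\frac2{L^2}\right)mR[w]\le k\left(L-\ln L+1+C'\frac{\ln L}L\right)+\Lambda .$$
Now use $(1-2/L^2)^{-1}\le1+3/L^2$.

For (15), we may assume $m\ge2$. Use part (a) with $\rho=1/j$ and $\beta=\ln m$, and note that $k/j\le2$ and $\frac n2\ln j\le n\ln(1/\Gamma)$. ∎

Inequality (13) replaces the unspecified factor in (2) by the leading constant one, and it is the form to use numerically. Inequality (14) is the main result. We include (15), without any claim of optimality, so that Theorem 3 covers the whole range of (1).

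To see that it does, note that $1-\sqrt{1-\Gamma^2}\le\Gamma^2$. So $m$ times the right side of (1) is at least
$$4d\ln(1/\Gamma)+4\ln m+2\ln(1/\delta)+4.\tag{17}$$

- If $d=n$, then $m$ times (15) is less than $(n+4)\ln(1/\Gamma)+2\ln m+\ln(1/\delta)+4$. This is at most (17) for $n\ge2$, and also for $n=1$, where $\Gamma=1$.
- If $d=m$ and (1) is below one, then $\Gamma^{-2}<\sqrt e$ and $m\ge5$. Hence $m$ times (13) is at most $1.65\ln m+6.5+\ln(1/\delta)$, which is less than (17).

Thus Theorem 3 is strictly stronger than (1) whenever (1) is non-trivial.

## 5 Worst-Case Study

Let $\varepsilon^*(\gamma,m,\delta)$ be the best possible dimension-free margin bound. That is, it is the infimum of all $\varepsilon$ such that, in every dimension and for every distribution, the probability that some $w$ has $\Gamma_z(w)\ge\gamma$ and $R[w]>\varepsilon$ is at most $\delta$.

The lower bounds below use a coupon collector construction of the kind found in [6]. The point is that the upper bound now meets this construction beyond the leading term.

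**Theorem 4 (Optimality).** *Let $\gamma$ and $m$ vary so that $t=\gamma^2m\to\infty$ and $\gamma\ln t\to0$.*

*(a) For fixed $\delta\in(0,1)$,*
$$\ln t-\ln\ln t-o(1)\le t\,\varepsilon^*\le\ln t-\ln\ln t+1+o(1).$$

*(b) If $h=\gamma^2\ln(1/\delta)$ satisfies $h\to\infty$ and $h=o(\ln t)$, then*
$$\varepsilon^*=\frac{\ln t-\ln\ln t+1+o(1)}t+\frac{\ln(1/\delta)}m .$$

*The lower bounds are attained by linearly separable distributions in dimension at most $m$.*

*Proof.* Put $L=\ln t$, $k=\gamma^{-2}$ and $h=\gamma^2\ln(1/\delta)$. Theorem 2(b) with $\beta=L-\ln L$ and $\kappa=2\ln L$ gives
$$t\,\varepsilon^*\le(1+3/L^2)\big(L-\ln L+1+o(1)+h\big).$$
This proves both upper bounds, since $h\to0$ in case (a) and $h=o(L)$ in case (b).

*The construction.* Let $e_0,\dots,e_N$ be orthonormal. Let all labels be $+1$, and let the feature vector be uniform on the $N$ unit vectors
$$b_l=\sqrt\gamma\,e_0+\sqrt{1-\gamma}\,e_l,\qquad l=1,\dots,N.$$
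The classifier $e_0$ has no errors.

Let $r$ be the largest integer strictly below $(1/\gamma-1)^2$, and let $X$ be the number of points $b_l$ missing from the sample. If $X\ge r$, choose a set $B$ of $r$ missing indices and put
$$w=\sqrt\gamma\,e_0-\sqrt{(1-\gamma)/r}\,\sum_{l\in B}e_l .$$
This is a unit vector. For $l\notin B$ we have $\langle w,b_l\rangle=\gamma$. For $l\in B$ we have $\langle w,b_l\rangle=\gamma-(1-\gamma)/\sqrt r<0$. So $\Gamma_z(w)=\gamma$ and $R[w]=r/N$. It follows that $\varepsilon^*\ge r/N$ whenever $\mathbf P(X\ge r)>\delta$.

For a value $y=o(L)$ to be chosen, set $\lambda=L-\ln L+y$ and $N=\lceil m/\lambda\rceil$. Eventually $N+1\le m$. We have $r\to\infty$, $r/k=1-O(\gamma)=1-o(1/L)$ and $m/N=\lambda-o(1)$. Hence
$$t\,\frac rN=\lambda-o(1),\qquad\frac Nr=(1+o(1))\frac tL,\qquad Ne^{-m/N}=(1+o(1))\,re^{-y}.\tag{18}$$
Fix $\eta>0$.

*Case (a).* Take $y=-\eta$. Since $m/N^2\to0$,
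$$\mathbf EX=N(1-1/N)^m=(1+o(1))\,re^{\eta}.$$
The events that individual points are missing are pairwise negatively correlated, so $\operatorname{Var}X\le\mathbf EX$. Chebyshev's inequality gives $\mathbf P(X\ge r)\to1$. Thus $t\varepsilon^*\ge L-\ln L-\eta-o(1)$.

*Case (b).* Take $y=h+1-\eta$. Let $F$ be the event that $b_1,\dots,b_r$ are all missing, and let $X'$ count the other missing points. Summing over all sets of $r$ missing points and using symmetry,
$$\mathbf P(X\ge r)=\binom Nr\Big(1-\frac rN\Big)^m\;\mathbf E\left[\binom{r+X'}r^{-1}\,\Big|\,F\right].$$
By Vandermonde's identity,
$$\binom{r+x}r=\sum_i\binom ri\binom xi\le\sum_i\frac{(rx)^i}{i!^2}\le e^{2\sqrt{rx}} .$$
Since $y\to\infty$, (18) gives $\mathbf E[X'\mid F]\le Ne^{-m/N}=o(r)$. By Jensen's inequality, the conditional expectation above is therefore at least $e^{-o(r)}$.

Next, Stirling's formula and (18) give
$$\ln\binom Nr\ge r\ln(N-r)-\ln r!=r\big(L-\ln L+1+o(1)\big).$$
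Since $\lambda r/N\to0$, we also have $m\ln(1-r/N)=-r(\lambda+o(1))$. Altogether, eventually
$$\ln\mathbf P(X\ge r)\ge-r\big(h-\eta+o(1)\big)>-kh=\ln\delta .$$
Thus $t\varepsilon^*\ge L-\ln L+1+h-\eta-o(1)$.

In both cases $\eta>0$ was arbitrary, which completes the proof. ∎

Part (b) shows that the constant $1$ following $\ln t-\ln\ln t$ in (14) cannot be replaced by a smaller one. Part (a) can also be read as a statement about sample size. In its regime $\ln(1/\varepsilon^*)=\ln t-\ln\ln t+o(1)$, so
$$m=\frac{\ln(1/\varepsilon^*)+\vartheta}{\gamma^2\varepsilon^*}\qquad\text{with}\quad -o(1)\le\vartheta\le1+o(1).$$

For a finite example, take $\gamma=0.1$, $m=10^4$ and $N=3000$ in the construction. Then $r=80$ and $\mathbf EX\approx107$. By Chebyshev's inequality, with probability above $0.85$ some classifier of margin $0.1$ has error above $0.026$. At $\delta=0.05$, the bound (13) is below $0.064$ for every distribution. The bound (1) exceeds $3$ on this example.

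## 6 Conclusion

Quantising the weight vector optimally, and comparing the result across resolutions, gives a margin bound with complexity term $\Gamma^{-2}(\ln t-\ln\ln t+1+o(1))$ as $t=\Gamma^2m\to\infty$. For unrestricted dimension and $\Gamma\ln t\to0$, none of these three terms can be lowered in a bound of the form (14) that holds at all confidence levels.

Two questions remain open. At a fixed confidence level we confine the third term to $[0,1]$ but do not determine it. We have also treated only classifiers without margin errors, whereas the order-optimal bound of [11] allows them.
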